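# Screening Convex Problems at a Dimension-Free Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe screening rule removes a variable once the duality gap is small compared with that variable's margin. We bound the cost of getting there for problems $\min_x f(Ax)+g(x)$ whose data are accessed through a linear minimization oracle. For every $L$-smooth convex $f$ and every convex $g$ with bounded domain, the cost of halving the error is controlled by the Gaussian width of the current level set. Under a Gaussian linear perturbation of size $\sigma$, any accuracy, and hence screening at any margin, is then reached in $\tilde O(1+L\omega/\sigma)$ oracle calls, where $\omega$ is the Gaussian width of $A\,\mathrm{dom}\,g$. The accuracy and the margin enter only through logarithms. The bound has no further dependence on dimension or conditioning, and it is optimal up to logarithmic factors. A bound of the same kind holds for nonsmooth $f$ when both the primal and the dual are perturbed.

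## 1 Introduction

Safe screening fixes some variables of an optimization problem at their optimal values before the problem has been solved. Raj et al. (2016) derived such rules for the general form $f(Ax)+g(x)$. The duality gap confines the dual optimum to a ball, and a variable is fixed if its optimality condition is decided on that ball. A variable with margin $\delta$ is thus removed when the gap reaches about $\delta^2$.

This leaves the cost of screening open, since margins can be arbitrarily small. General guarantees are either polynomial in $1/\delta$, or logarithmic in $1/\delta$ but multiplied by the dimension or by a condition number of the data. Neither kind supports the premise of screening, that a large problem with a simple solution should be cheap.

We prove a guarantee that avoids both costs. The contributions are:

1. **A bound for every instance.** For smooth $f$, the cost of halving the error is at most the normalized squared Gaussian width of the level set, up to logarithms (Theorem 2). No strong convexity, polyhedrality or strict complementarity is needed.
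2. **The smoothed oracle complexity.** Under Gaussian noise of size $\sigma$, solving and screening take $\tilde O(1+L\omega/\sigma)$ calls (Theorem 5, Corollary 6). A lower bound matches this in both $\omega$ and $\sigma$ (Theorem 7).
3. **Output sensitivity.** For strongly convex $f$, once the error is at the noise level, the remaining cost is nearly linear in the expected dimension of the optimal face (Theorem 5).
4. **Nonsmooth problems.** A dimension-free linear rate also holds for arbitrary Lipschitz convex $f$ (Theorem 8).

**Related Work.** Safe rules originate with El Ghaoui et al. (2010), and gap-based rules with Fercoq et al. (2015). Ndiaye et al. (2020) express the identification time through the convergence rate of the solver. Our results supply such a rate.

With a linear minimization oracle, the dimension-free worst-case cost is $\Theta(1/\varepsilon)$ (Jaggi, 2013). Cutting planes achieve $\log(1/\varepsilon)$ times the dimension (Levin, 1965; Newman, 1965). The linear rates of Lacoste-Julien and Jaggi (2015) depend on the pyramidal width, which can be exponentially small even for Gaussian polytopes (Rademacher and Shu, 2020).

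The closest results are Garber's. He showed that a sparse solution alone does not help Frank–Wolfe-type methods, and obtained a rate in terms of the optimal face at a cost polynomial in the inverse margin (Garber, 2020). He recently gave rates without explicit dimension dependence for polytopes described by inequalities and for the spectrahedron (Garber, 2026a,b). These use the structure of the domain and depend on geometric or growth constants. Our smoothed bound holds for every bounded convex domain and contains no such constants.

That generic linear perturbations make problems well behaved is known qualitatively (Bolte et al., 2011). Quantitative smoothed analyses perturb a payoff matrix (Anagnostides and Sandholm, 2024), add random curvature (Cortild and Cartis, 2026), or bound simplex pivots by the mean width and the dimension (Bach et al., 2025).

Several of our ingredients are borrowed:

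- Centroid cuts under a log-concave prior appear in Gilad-Bachrach et al. (2004), and primal recovery from cuts in Nemirovski et al. (2010).
- Local Gaussian widths govern recovery, estimation and sketching (Chandrasekaran et al., 2012; Chatterjee, 2014; Pilanci and Wainwright, 2016).
- Lemma 4 uses a Gaussian smoothing estimate familiar from Abernethy et al. (2014), and the link between divergence and face dimension of Meyer and Woodroofe (2000).
- Section 5 uses the proximal point method (Rockafellar, 1976).

The main new step is Lemma 9, which replaces the volume argument of cutting-plane methods by a dimension-free entropy bound.

Section 2 fixes the setting and Section 3 gives the instance-wise bound. Sections 4 and 5 treat smooth and nonsmooth problems. All proofs are in the appendix.

## 2 Setup and Primal-Dual Structure

As in Raj et al. (2016), for $A\in\mathbb R^{d\times n}$ with columns $a_i$ we consider

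$$\min_{x\in\mathbb R^n}\ \mathcal O_A(x):=f(Ax)+g(x),\tag{A}$$

$$\min_{w\in\mathbb R^d}\ \mathcal O_B(w):=f^*(w)+g^*(-A^\top w).\tag{B}$$

The function $g$ is proper, closed and convex with bounded domain. It may combine a constraint, a linear term, and a norm penalty confined to a fixed ball. The function $f:\mathbb R^d\to\mathbb R$ is convex and, until Section 5, $L$-smooth.

Let $K=A\,\mathrm{dom}\,g$, and let $D>0$ be a known bound on its diameter. Optimal points are $x^\star,w^\star$, and the error of $x$ is $\Delta(x)=\mathcal O_A(x)-\mathcal O_A(x^\star)$.

**The Oracle.** Given $c\in\mathbb R^d$, the oracle returns $Ax$ and $x$ for some

$$x\in\arg\min_{x'}\ \langle c,Ax'\rangle+g(x').$$

For simplex, $L_1$ and box constraints this is one pass over $A$. We count oracle calls. The loss $f$ is known, and $g$ can be evaluated on its domain.

**Gaussian Width.** For a bounded set $U$, let $\omega(U)=\mathbb E\sup_{u\in U}\langle\gamma,u\rangle$, with $\gamma$ standard normal. Considering two-point subsets gives

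$$\operatorname{diam}U\le\sqrt{2\pi}\,\omega(U).\tag{1}$$

We write $\omega=\omega(K)$. If $K$ is the convex hull of $N$ points of norm at most $R$, then $\omega\le R\sqrt{2\log N}$.

## 3 Duality Gap and Local Width

### 3.1 Gap Certificates

The gap function $G(x)=\mathcal O_A(x)+\mathcal O_B(\nabla f(Ax))$ is computed with one oracle call. The following facts are standard.

**Lemma 1.** *Let $x\in\mathrm{dom}\,g$ and $w=\nabla f(Ax)$. Then:*

- *(a) $\|w-w^\star\|^2\le 2L\Delta(x)$.*
- *(b) $\Delta(x)\le G(x)\le\Delta(x)+D\sqrt{2L\Delta(x)}$.*
- *(c) The oracle's answer to $w$ has error at most $LD^2/2$.*

### 3.2 Halving the Error

For a level $h>0$ define

$$W(h)=\omega\big(\{Ax:\Delta(x)\le h\}\big),\qquad m(h)=\frac{L\,W(h)^2}{h}.$$

The number $m(h)$ will play the role of the dimension.

**Procedure** $\mathrm{Halve}(x_0,h,m)$. With a sufficiently large absolute constant $C$, set

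$$\Lambda=\log\Big(2+\frac{mLD^2}{h}\Big),\quad T=\lceil Cm\Lambda^2\rceil,\quad \ell=\log(16T),\quad \lambda=\frac{L}{32m},\quad \rho^2=\frac{Lh}{4096\,m\ell}.$$

Let $F(u)=f(u)+\frac\lambda2\|u-Ax_0\|^2$ and $w_0=\nabla f(Ax_0)$. Let $\nu=\mathcal N(w_0,\frac{\rho^2}{4}I)$ and $E_0=\mathbb R^d$. For $t=1,\dots,T$:

1. Let $c_t$ be the mean of $\nu$ conditioned on $E_{t-1}$.
2. Let $x_t$ be the oracle's answer to $c_t$, and put $s_t=\nabla F^*(c_t)-Ax_t$.
3. Set $E_t=E_{t-1}\cap\{w:\langle s_t,w-c_t\rangle\le0\}$.

Return $\hat x=\sum_{t=0}^T\alpha_tx_t$, where the probability vector $\alpha$ minimizes

$$F\Big(\sum_t\alpha_tAx_t\Big)+\sum_t\alpha_t\,g(x_t).\tag{2}$$

The point $c_t$ lies in $w_0+\mathrm{span}(s_1,\dots,s_{t-1})$, so step 1 takes place in fewer than $T$ dimensions. The analysis needs only that each cut keep at most $3/4$ of the mass, which allows approximate means as in Bertsimas and Vempala (2004).

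**Theorem 2.** *Let $0<h\le LD^2$, $\Delta(x_0)\le h$ and $m\ge\max\{1,m(h)\}$. Then $\mathrm{Halve}(x_0,h,m)$ makes $O(m\Lambda^2)$ oracle calls and returns a point with $\Delta(\hat x)\le h/2$.*

**Corollary 3.** *Let $0<\varepsilon,h_0\le LD^2$ and $\Delta(x_0)\le h_0$. Put $h_j=2^{-j}h_0$, let $J$ be the first index with $h_J\le\varepsilon^2/(8LD^2)$, and let*

$$\bar m=\max\{1,m(h_0),\dots,m(h_{J-1})\}.$$

*Without knowing $\bar m$, one finds $x$ with $G(x)\le\varepsilon$ in $O\big(\bar m\log^3(2+\bar mLD^2/\varepsilon)\big)$ oracle calls.*

For example, let $g$ be an indicator function and $f$ be $\mu$-strongly convex. Then $m(h)\le 2(L/\mu)\,\omega(\mathcal T\cap\mathcal B)^2$, where $\mathcal T$ is the tangent cone of $K$ at $Ax^\star$ and $\mathcal B$ is the unit ball. The quantity that counts measurements in compressed sensing therefore also bounds the number of oracle calls.

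## 4 Screening for Smooth Problems

### 4.1 Perturbed Problems

Fix any instance of (A), draw $\xi\sim\mathcal N(0,\sigma^2I_d)$, and consider

$$\min_x\ f(Ax)-\langle\xi,Ax\rangle+g(x).\tag{A$_\xi$}$$

For the squared loss this is the usual model of Gaussian noise in the response, with an arbitrary design. In this section $\Delta$, $G$, $m(h)$ and the optimal points refer to (A$_\xi$), whose loss is $f-\langle\xi,\cdot\rangle$.

To measure how simple the solution is, fix a finite family of affine subspaces of $\mathbb R^n$ covering $\mathrm{dom}\,g$. Let $k(y)$ be the least dimension of a member that contains a solution of (A$_y$), and put

$$\bar k=\sup_{\sigma\le\tau\le\sqrt2\sigma}\mathbb E\,k(\tau\gamma).$$

Coordinate subspaces give the support size, and the faces of a polytope give the dimension of the optimal face. For a box, only the coordinates strictly between their bounds count.

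**Lemma 4.** *For all $h,M>0$,*

$$\Pr[m(h)>4M]\le\frac{L\omega}{2\sigma M}.$$

*If $f$ is $\mu$-strongly convex and $M\ge Lh/\sigma^2$, this probability is also at most $L\bar k/(\mu M)$.*

The first bound does not depend on $h$, which is what produces a linear rate. In this section $\tilde O$ hides a fixed power of $\log(2+L(D^2+\omega^2)/\varepsilon)$ and nothing else.

**Theorem 5.** *Let $0<\varepsilon\le LD^2$. The method of Corollary 3 always returns a point with $G(x)\le\varepsilon$ for* (A$_\xi$).

- *(i) From a cold start, its expected number of oracle calls is*
$$\tilde O\Big(1+\frac{L\omega}{\sigma}\Big).$$
- *(ii) Let $f$ be $\mu$-strongly convex and fix $h_0\le LD^2$. From any $x_0$ with $\Delta(x_0)\le h_0$, which may depend on $\xi$, the expected number is*
$$\tilde O\Big(1+\frac{Lh_0}{\sigma^2}+\frac L\mu\,\bar k\Big).$$

The method need not know $\sigma$, $\omega$, $\mu$ or $\bar k$. For a polytope with $N$ vertices in the unit ball, part (i) gives $\tilde O(1+L\sqrt{\log N}/\sigma)$ calls, however badly the polytope is conditioned. The theorem applies equally to curved domains and infinite dictionaries.

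### 4.2 Screening Rules

Let $w$ be the gradient of the loss at $Ax$, and let $r=\sqrt{2L\,G(x)}$. By Lemma 1, $\|w-w^\star\|\le r$. We apply two known tests with this radius (Raj et al., 2016; Ndiaye et al., 2020).

**Separable Problems.** Let $g(x)=\sum_ig_i(x_i)$ over blocks with submatrices $A_i$. Fix $x_i^\star=\bar x_i$ if

$$-A_i^\top w'\in\operatorname{int}\partial g_i(\bar x_i)\quad\text{whenever }\|w'-w\|\le r.$$

The block has *margin at least $\delta$* if the same inclusion holds whenever $\|w'-w^\star\|<\delta$.

**Simplex Constraints.** Fix $x_i^\star=0$ if $\langle a_i-Ax,w\rangle>r\|a_i-Ax\|$. The margin is $\langle a_i-Ax^\star,w^\star\rangle/D$. The $L_1$-ball is the case of the matrix $[A,-A]$.

**Corollary 6.** *Both tests are safe for every $\xi$. With $\varepsilon=\min\{\delta^2/(20L),\,LD^2\}$ in Theorem 5, they fix every variable or block of margin at least $\delta$.*

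### 4.3 A Matching Lower Bound

Suppose a method knows the constraint set only through the oracle and always returns a feasible point. It must return a convex combination of the answers, since their hull could be the whole set. The next result adapts the sparsity argument of Jaggi (2013) to perturbed problems.

**Theorem 7.** *Let $0<\sigma\le1$ and $t\ge1+\sqrt{\log(1/\sigma)}$. There is a simplex-constrained instance with $L=1$ and $\omega=O(t)$ on which, with probability at least $1/2$ over $\xi$, every such method needs $\Omega(t/\sigma)$ calls to reach error $\sigma/(2t)$.*

## 5 Screening for Nonsmooth Problems

Now let $f$ be any Lipschitz convex function. The gap alone no longer gives a ball around $w^\star$. We use the symmetry of (A) and (B) and perturb both:

$$\min_x\ f(Ax+\zeta)-\langle\xi,Ax\rangle+g(x),\qquad(\xi,\zeta)\sim\mathcal N(0,\sigma^2I_{2d}).\tag{3}$$

The shift $\zeta$ is a linear perturbation of the dual. Put $\bar\omega=\omega(K)+\omega(\mathrm{dom}\,f^*)$.

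**Theorem 8.** *Let $0<\varepsilon\le\bar\omega$ and $0<\beta<1$. Given $\sigma$ and $\bar\omega$, one can compute $x$ and $w$ with*

$$\Big(1+\frac{\bar\omega}{\beta\sigma}\Big)^2\cdot\operatorname{polylog}\Big(2+\frac{\bar\omega}{\varepsilon}+\frac{\bar\omega}{\beta\sigma}\Big)$$

*oracle calls such that, with probability at least $1-\beta$, every optimal pair of (3) satisfies $\|Ax-Ax^\star\|\le\varepsilon$ and $\|w-w^\star\|\le\varepsilon$.*

On this event, the separable test with radius $\varepsilon$ makes no error and fixes every block of margin greater than $2\varepsilon$. This includes problems in which both $f$ and $g$ are piecewise linear.

## 6 Discussion

Raj et al. attribute screening to large normal cones, that is, to solutions that do not move under most perturbations of the gradient. Our results turn this property into a complexity bound. Locating the dual optimum costs entropy only in the directions to which the solution reacts. Under noise there are effectively at most $L\omega/\sigma$ such directions at every scale, whatever the domain.

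The results have three limitations. They count oracle calls, and we have not optimized the remaining arithmetic. The ball in Theorem 8 is valid with high probability over the noise but is not certified. Finally, we do not know whether the square in that theorem is necessary.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- I. Anagnostides, T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. NeurIPS, 2024.
- E. Bach, A. Black, S. Huiberts, S. Kafer. Beyond smoothed analysis: analyzing the simplex method by the book. Preprint, 2025.
- D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.
- J. Bolte, A. Daniilidis, A. Lewis. Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res., 2011.
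- V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. Found. Comput. Math., 2012.
- S. Chatterjee. A new perspective on least squares under convex constraint. Ann. Statist., 2014.
- D. Cortild, C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
- L. El Ghaoui, V. Viallon, T. Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.
- O. Fercoq, A. Gramfort, J. Salmon. Mind the duality gap: safer rules for the Lasso. ICML, 2015.
- D. Garber. Revisiting Frank-Wolfe for polytopes: strict complementarity and sparsity. arXiv:2006.00558, 2020.
- D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026a.
- D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026b.
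- R. Gilad-Bachrach, A. Navot, N. Tishby. Bayes and Tukey meet at the center point. COLT, 2004.
- M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.
- S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. NIPS, 2015.
- A. Levin. On an algorithm for the minimization of convex functions. Soviet Math. Dokl., 1965.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. Ann. Statist., 2000.
- E. Ndiaye, O. Fercoq, J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
- D. Newman. Location of the maximum on unimodal surfaces. J. ACM, 1965.
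- M. Pilanci, M. Wainwright. Iterative Hessian sketch. JMLR, 2016.
- L. Rademacher, C. Shu. The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685, 2020.
- A. Raj, J. Olbrich, B. Gärtner, B. Schölkopf, M. Jaggi. Screening rules for convex problems. arXiv:1609.07478, 2016.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. SIAM J. Control Optim., 1976.

## Appendix A: Duality Gap and Local Width (Section 3)

We use Rademacher's theorem, the area formula and Gaussian integration by parts for Lipschitz maps. We also use Grünbaum's inequality: under a log-concave density, every halfspace containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007).

**Proof of Lemma 1.** Let $B_f(u,u')=f(u)-f(u')-\langle\nabla f(u'),u-u'\rangle$. Then

$$\Delta(x)=B_f(Ax,Ax^\star)+\big[\langle w^\star,A(x-x^\star)\rangle+g(x)-g(x^\star)\big].\tag{4}$$

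The bracket is nonnegative, since $x^\star$ minimizes $\langle w^\star,A\,\cdot\rangle+g$. Smoothness gives $B_f(Ax,Ax^\star)\ge\|w-w^\star\|^2/(2L)$, which proves (a).

The lower bound in (b) is weak duality. For the upper bound, write
$$G(x)=\max_{x'}\big[\langle w,A(x-x')\rangle+g(x)-g(x')\big].$$
Replacing $w$ by $w^\star$ changes this by at most $D\|w-w^\star\|$ and leaves the bracket in (4).

For (c), the answer $x'$ satisfies
$$\mathcal O_A(x')\le f(Ax)+\langle w,A(x'-x)\rangle+g(x')+\tfrac12LD^2\le\mathcal O_A(x^\star)+\tfrac12LD^2.\qquad\square$$

### A.1 An Entropy Bound

**Lemma 9.** *Let $F$ be $\lambda$-strongly convex and $L'$-smooth, and let $g'$ be proper, closed and convex with bounded domain. Let $x(z)$ minimize $F(Ax)+g'(x)-\langle z,Ax\rangle$, and put*

$$u(z)=Ax(z),\qquad e(z)=\nabla F(u(z))-\nabla F(u(0)),\qquad Y(z)=\langle z,u(z)-u(0)\rangle.$$

*Then $\lambda\|u(z)-u(0)\|^2\le Y(z)$. Further, let $0<\eta\le\frac12$, $\Phi(z)=z-(1-\eta)e(z)$, $z\sim\mathcal N(0,\rho^2I)$ and $k=L'\,\mathbb EY/\rho^2$. Then for every fixed vector $b$,*

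$$\mathrm{KL}\big(\mathrm{law}(\Phi(z)+b)\,\big\|\,\mathcal N(0,\rho^2I)\big)\le\frac{\|b\|^2}{\rho^2}+2k(1+\log H),\qquad H=\frac{\sqrt{L'/\lambda}}{\eta}.$$

**Proof.** For two arguments, write $\delta z,\delta u,\delta e,\delta\Phi$ for the differences. Adding the two optimality conditions gives

$$\langle\delta u,\delta z\rangle\ge\langle\delta u,\delta e\rangle\ge\max\{\lambda\|\delta u\|^2,\ \|\delta e\|^2/L'\}.\tag{5}$$

Hence $u$ and $e$ are Lipschitz, $\lambda\|u(z)-u(0)\|^2\le Y$, and $\|e\|^2\le L'Y$. By (5),

$$\langle\delta u,\delta\Phi\rangle\ge\eta\langle\delta u,\delta e\rangle\ge\|\delta u\|\,\|\delta e\|/H.$$

Since $\delta u=0$ implies $\delta e=0$, we get $\|\delta e\|\le H\|\delta\Phi\|$. As $\eta H\ge1$,

$$\|\delta z\|\le\big(1+(1-\eta)H\big)\|\delta\Phi\|\le H\|\delta\Phi\|.\tag{6}$$

So $\Phi$ is bi-Lipschitz. By a change of variables, the divergence to be bounded equals

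$$\frac{\mathbb E\big[\|\Phi(z)+b\|^2-\|z\|^2\big]}{2\rho^2}-\mathbb E\log|\det\nabla\Phi(z)|.\tag{7}$$

The map $u$ is the gradient of the convex function $z\mapsto\max_x[\langle z,Ax\rangle-F(Ax)-g'(x)]$. Its Jacobian $\nabla u$ is therefore symmetric positive semidefinite almost everywhere, and integration by parts gives $L'\,\mathbb E\operatorname{tr}\nabla u=k$.

For every vector $a$ we have $\|(\nabla e)a\|\le L'\|(\nabla u)a\|$. So the singular values of $\nabla e$ sum to at most $L'\operatorname{tr}\nabla u$. By Weyl's inequality, the complex eigenvalues $\chi_i$ of $\nabla e$ satisfy

$$\mathbb E\sum_i|\chi_i|\le k.$$

In particular $|\mathbb E\langle z,e\rangle|=\rho^2|\mathbb E\operatorname{tr}\nabla e|\le k\rho^2$. Also $\mathbb E\|e\|^2\le k\rho^2$. The first term of (7) is thus

$$\frac{-2(1-\eta)\,\mathbb E\langle z,e\rangle+\mathbb E\|b-(1-\eta)e\|^2}{2\rho^2}\le\frac{\|b\|^2}{\rho^2}+2k.$$

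The eigenvalues of $\nabla\Phi$ are $1-(1-\eta)\chi_i$. By (6) their moduli are at least $1/H$, and $H\ge2$. We claim that

$$-\log|1-(1-\eta)\chi_i|\le2|\chi_i|\log H.$$

For $|\chi_i|>\frac12$ this follows from the bound on the moduli. For $|\chi_i|\le\frac12$ it follows from $-\log(1-s)\le2s\log2$ on $[0,\frac12]$. Summing over $i$ bounds the second term of (7) by $2k\log H$. $\square$

### A.2 Halving the Error

**Proof of Theorem 2.** We show that if the output were poor, the final set $E_T$ would have too much Gaussian mass.

*Step 1: regularization.* Let $P(x)=F(Ax)+g(x)$, with minimizer $x^\circ$ and minimum $P^\circ$. Put $u^\circ=Ax^\circ$ and $w^\circ=\nabla F(u^\circ)$. The function $F$ is $\lambda$-strongly convex and $2L$-smooth. By (1) and $W(h)^2\le mh/L$,

$$\mathcal O_A(x^\star)\le P^\circ\le\mathcal O_A(x^\star)+\pi\lambda W(h)^2\le\mathcal O_A(x^\star)+h/8.$$

Consequently

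$$P(x_0)-P^\circ\le h,\qquad\Delta(x)\le P(x)-P^\circ+h/8\ \text{ for all }x.\tag{8}$$

Let $\hat P$ be the minimum of (2). Then $P(\hat x)\le\hat P\le P(x_0)$. By (8) it suffices to prove $\hat P-P^\circ\le h/4$. Suppose this fails.

*Step 2: one point satisfies all cuts with slack.* Put $u_t=Ax_t$ and $\hat w=\nabla F(A\hat x)$. The convex function
$$\varphi_t(w)=F^*(w)-\langle w,u_t\rangle-g(x_t)$$
has gradient $s_t$ at $c_t$. Since $x_t$ answers the query $c_t$, weak duality gives $\varphi_t(c_t)\ge-P^\circ$. Optimality in (2) gives
$$\langle\hat w,u_t\rangle+g(x_t)\ge\langle\hat w,A\hat x\rangle+\sum_i\alpha_ig(x_i),$$
so $\varphi_t(\hat w)\le-\hat P$. Therefore

$$\langle s_t,\hat w-c_t\rangle\le P^\circ-\hat P<-h/4\qquad(1\le t\le T).\tag{9}$$

In particular every $s_t$ is nonzero, and Grünbaum's inequality gives

$$\nu(E_T)\le(3/4)^T.\tag{10}$$

*Step 3: a random point nearly satisfies all cuts.* Let $S=\{x:P(x)\le P^\circ+h/2\}$, a compact convex set. Apply Lemma 9 with $g'$ the restriction of $g$ to $S$, with $L'=2L$, and with $\eta=\frac12\sqrt{h/(LD^2)}$. The vector $z$ exists only in the analysis, so the run of the procedure does not depend on it.

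We have $u(0)=u^\circ$. By (8), $S\subseteq\{\Delta\le h\}$, so

$$\mathbb EY\le\rho W(h)\le\frac{h}{64\sqrt\ell},\qquad k\le128\,m\sqrt\ell.\tag{11}$$

Suppose $Y(z)\le h/16$. Comparing $x(z)$ with $x^\circ$ gives $P(x(z))-P^\circ\le Y(z)<h/2$. By convexity, $x(z)$ then minimizes $P(x)-\langle z,Ax\rangle$ over all $x$, not only over $S$. It is thus a valid oracle answer to $w(z):=\nabla F(u(z))-z$. Adding the optimality inequalities of $x(z)$ and $x_t$ gives
$$\langle u_t-u(z),\,w(z)-c_t\rangle\ge0.$$

Put $p_t=\nabla F^*(c_t)$ and $d_t=p_t-u^\circ$. Since $s_t=p_t-u_t$ and $c_t=\nabla F(p_t)$,

$$\begin{aligned}\langle s_t,w(z)-c_t\rangle&\le\langle p_t-u(z),\ \nabla F(u(z))-\nabla F(p_t)-z\rangle\\&\le-\lambda\|p_t-u(z)\|^2-\langle d_t,z\rangle+Y(z)\\&\le-\tfrac\lambda2\|d_t\|^2-\langle d_t,z\rangle+2Y(z).\end{aligned}$$

The last line uses $\|d_t\|^2\le2\|p_t-u(z)\|^2+2Y(z)/\lambda$. The case $z=0$, together with $s_t=d_t-(u_t-u^\circ)$, also gives

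$$\langle s_t,w^\circ-z-c_t\rangle\le-\tfrac\lambda2\|d_t\|^2-\langle d_t,z\rangle+\langle u_t-u^\circ,z\rangle.$$

Let $v(z)=(1-\eta)w(z)+\eta(w^\circ-z)=w^\circ-\Phi(z)$. Combining the two bounds,

$$\langle s_t,v(z)-c_t\rangle\le2Y(z)-\tfrac\lambda2\|d_t\|^2-\langle d_t,z\rangle+\eta\langle u_t-u^\circ,z\rangle.\tag{12}$$

By (11) and Markov's inequality, $Y(z)\le h/16$ with probability at least $3/4$. With probability at least $1-2Te^{-\ell}=7/8$, all $t$ satisfy

$$|\langle d_t,z\rangle|\le\|d_t\|\rho\sqrt{2\ell},\qquad|\langle u_t-u^\circ,z\rangle|\le D\rho\sqrt{2\ell}.$$

When both events hold, the right side of (12) is at most

$$\frac h8+\frac{\rho^2\ell}{\lambda}+\eta D\rho\sqrt{2\ell}\le\frac h8+\frac h{128}+\frac h{64}<\frac h4.$$

Together with (9), this shows that $V=\frac12(v(z)+\hat w)$ lies in $E_T$ with probability at least $1/2$.

*Step 4: comparing masses.* We have $V=w_0-\frac12(\Phi(z)+b)$ with $b=2(w_0-w^\circ)-(\hat w-w^\circ)$. Both $x_0$ and $\hat x$ have error at most $h$ for $P$, and $w_0=\nabla F(Ax_0)$. Lemma 1(a), applied to $P$, gives $\|b\|\le6\sqrt{Lh}$. Here $H=16\sqrt{mLD^2/h}$, so Lemma 9 and (11) give

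$$\mathrm{KL}(\mathrm{law}(V)\,\|\,\nu)\le36\cdot4096\,m\ell+256\,m\sqrt\ell\,(1+\log H)\le C_1m\ell\Lambda$$

for an absolute constant $C_1$. The data processing inequality for the event $E_T$, with (10), gives

$$\mathrm{KL}(\mathrm{law}(V)\,\|\,\nu)\ge\tfrac12T\log\tfrac43-\log2.$$

Since $T\ge Cm\Lambda^2$, $\Lambda\ge1$ and $\ell\le\log(32C)+3\Lambda$, these two bounds contradict each other for large $C$. $\square$

**Proof of Corollary 3.** For $m=1,2,4,\dots$, start from $x_0$, apply $\mathrm{Halve}$ successively at the levels $h_0,\dots,h_{J-1}$, and evaluate the gap. Stop if it is at most $\varepsilon$.

Once $m\ge\bar m$, Theorem 2 gives error at most $\varepsilon^2/(8LD^2)$. Lemma 1(b) then bounds the gap by $\varepsilon/8+\varepsilon/2$, so the method stops. We have $J=O(\log(2+LD^2/\varepsilon))$, and summing the costs over the geometric sequence of trials gives the claim. $\square$

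## Appendix B: Screening for Smooth Problems (Section 4)

**Proof of Lemma 4.** Let $\Psi(y)=\max_x[\langle y,Ax\rangle-f(Ax)-g(x)]$. This function is convex and Lipschitz. Wherever it is differentiable, $\nabla\Psi(y)=Ax\in K$ for every solution $x$ of (A$_y$).

If $x$ has error at most $h$ in (A$_\xi$), then for every $z$,

$$\langle z,Ax\rangle\le h+\Psi(\xi+z)-\Psi(\xi).$$

Take the supremum over such $x$ and average over $z\sim\mathcal N(0,\rho^2I)$, with $\rho^2=Lh/M$. This gives

$$W(h)\le\frac h\rho+\rho X,\qquad X:=\frac{\mathbb E_z\Psi(\xi+z)-\Psi(\xi)}{\rho^2}\ge0.$$

If $X\le M/L$, then $W(h)\le2\sqrt{hM/L}$, that is, $m(h)\le4M$. Hence $\Pr[m(h)>4M]\le L\,\mathbb EX/M$.

Let $\tau^2=\sigma^2+\rho^2$. By convexity,

$$\mathbb EX=\frac{\mathbb E[\Psi(\tau\gamma)-\Psi(\sigma\gamma)]}{\tau^2-\sigma^2}\le\frac{\mathbb E\langle\gamma,\nabla\Psi(\tau\gamma)\rangle}{\tau+\sigma}\le\frac{\omega}{2\sigma}.\tag{13}$$

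This proves the first claim.

For the second, $\nabla\Psi$ is $1/\mu$-Lipschitz. Let $U$ be a member of the family of affine subspaces. A Lipschitz function has zero derivative almost everywhere on a level set. Apply this to the components of $\nabla\Psi$ orthogonal to $AU$. It follows that $\nabla^2\Psi$ has rank at most $\dim U$ almost everywhere on $\{y:\nabla\Psi(y)\in AU\}$. Thus $\operatorname{tr}\nabla^2\Psi(y)\le k(y)/\mu$ almost everywhere.

The condition $M\ge Lh/\sigma^2$ means $\tau\le\sqrt2\sigma$. Integration by parts gives $\mathbb E\langle\gamma,\nabla\Psi(\tau\gamma)\rangle\le\tau\bar k/\mu$, so (13) yields $\mathbb EX\le\bar k/\mu$. $\square$

**Proof of Theorem 5.** The levels $h_j$ are deterministic. Since $W(h)\le\omega$, we always have $\bar m\le M_1:=1+8L^2D^2\omega^2/\varepsilon^2$. The logarithms in Corollary 3 are therefore absorbed by $\tilde O$, and it remains to bound $\mathbb E\bar m$.

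For (i), two oracle calls give a starting point with $h_0=LD^2$, by Lemma 1(c). Lemma 4 and a union bound give $\Pr[\bar m>s]\le2JL\omega/(\sigma s)$ for $s\ge1$. Integrating,

$$\mathbb E\bar m\le1+\frac{2JL\omega}{\sigma}\log M_1.$$

For (ii), we have $\Pr[\bar m>s]\le4JL\bar k/(\mu s)$ for $s\ge1+4Lh_0/\sigma^2$. Hence

$$\mathbb E\bar m\le1+\frac{4Lh_0}{\sigma^2}+\frac{4JL\bar k}{\mu}\log M_1.\qquad\square$$

**Proof of Corollary 6.** Put $\bar r=\sqrt{2L\varepsilon}$. At the output we have $r\le\bar r<\delta/3$.

In the separable case, $-A_i^\top w^\star\in\partial g_i(x_i^\star)$. If this vector is also interior to $\partial g_i(\bar x_i)$, monotonicity of $\partial g_i$ forces $x_i^\star=\bar x_i$. So the test is safe. Every $w'$ that it examines is within $2r<\delta$ of $w^\star$, so it succeeds at margin $\delta$.

In the simplex case, $0\le\langle Ax-Ax^\star,w^\star\rangle\le\Delta(x)$ by (4). If the test succeeds, then
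$$\langle a_i-Ax^\star,w^\star\rangle\ge\langle a_i-Ax,w^\star\rangle>0,$$
which forces $x_i^\star=0$. Conversely, at margin at least $\delta$,

$$\langle a_i-Ax,w\rangle\ge D\delta-\varepsilon-D\bar r\ge D(\delta-2\bar r)>D\bar r\ge r\|a_i-Ax\|,$$

where we used $\varepsilon\le D\bar r$, a consequence of $\varepsilon\le LD^2$. $\square$

**Proof of Theorem 7.** Let $Z$ be standard normal. Put $q=\Pr[Z>t]$, $k=\lceil t/\sigma\rceil$ and $n=\lceil8k/q\rceil$. Then $8k\le nq\le9k$ and $\sigma/t\le2/k$.

Take $A=I_n$, $f=\frac12\|\cdot\|^2$ and the unit simplex, with an oracle that returns vertices. Since $\log n=O(t^2)$, we have $\omega=O(t)$.

By Chebyshev's inequality, with probability at least $3/4$ there are at least $k$ coordinates with $\xi_i>\sigma t$. The uniform vector on $k$ of them shows that the optimal value is at most $\frac1{2k}-\sigma t$.

Let $y_i=\max\{\xi_i-\sigma t,0\}$. From $\Pr[Z>t+s]\le qe^{-ts}$ we get $\mathbb E\|y\|^2\le2nq\sigma^2/t^2\le72/k$. So $\|y\|^2\le288/k$ with probability at least $3/4$.

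On both events, any convex combination $x$ of $T$ vertices satisfies

$$\tfrac12\|x\|^2-\langle\xi,x\rangle\ge\tfrac14\|x\|^2-\sigma t-\|y\|^2\ge\frac1{4T}-\sigma t-\frac{288}k.$$

Its error is thus at least $\frac1{4T}-\frac{289}k$. Error at most $\sigma/(2t)\le1/k$ requires $T\ge k/1160$. $\square$

## Appendix C: Screening for Nonsmooth Problems (Section 5)

**Proof of Theorem 8.** We show that a proximal point iteration contracts, and that each of its steps is a smooth problem of small local width. Set

$$r_0=\sqrt{2\pi}\,\bar\omega,\quad r_j=2^{-j}r_0,\quad J=\lceil\log_2(r_0/\varepsilon)\rceil,\quad\theta=\min\Big\{1,\frac{\beta\sigma}{1600J\bar\omega}\Big\}.$$

*Step 1: the proximal map.* Let $\bar g(u)=\min\{g(x):Ax=u\}$, a closed convex function with domain $K$. The set $\mathcal Z=K\times\mathrm{dom}\,f^*$ has width $\bar\omega$ and diameter at most $r_0$. Fix $p_0=(u_0,v_0)\in\mathcal Z$ independently of the noise. For $p=(u,v)$ define

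$$Qp=(v,-u),\qquad\Theta(p)=\bar g(u)+f^*(v)+\tfrac\theta2\|p-p_0\|^2.$$

For $q=(q',q'')\in\mathbb R^{2d}$, let $R(q)\in\mathcal Z$ be the unique saddle point of

$$\mathcal L_q(u,v)=\bar g(u)+\langle u,v\rangle-f^*(v)-\langle q',u\rangle+\langle q'',v\rangle+\tfrac\theta2\|u-u_0\|^2-\tfrac\theta2\|v-v_0\|^2.$$

It is characterized by $q-QR(q)\in\partial\Theta(R(q))$. Since $Q$ is skew-symmetric,

$$\langle R(q)-R(\tilde q),\,q-\tilde q\rangle\ge\theta\|R(q)-R(\tilde q)\|^2.\tag{14}$$

It follows that $N(q)=q-\theta(R(q)-p_0)$ is $1$-Lipschitz.

Let $y=(\xi,\zeta)$. For any optimal pair of (3), put
$$p^\star=(Ax^\star,\,w^\star+\xi),\qquad q^\star=y+\theta(p^\star-p_0).$$
The optimality conditions of (3) state that $R(q^\star)=p^\star$. Hence $N(q^\star)=y$.

*Step 2: $q^\star$ avoids a bad set.* For $z\sim\mathcal N(0,\rho^2I)$ let $X_\rho(q)=\mathbb E\langle z,R(q+z)\rangle/\rho^2$. This is nonnegative by (14). If $q\sim\mathcal N(0,\sigma^2I)$, then $\mathbb E[z\mid q+z]=\frac{\rho^2}{\sigma^2+\rho^2}(q+z)$, so

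$$\mathbb EX_\rho(q)=\frac{\mathbb E\langle q+z,R(q+z)\rangle}{\sigma^2+\rho^2}\le\frac{\bar\omega}\sigma.$$

Let $\rho_j=24\theta r_j$. Let $B$ be the set of $q$ with $X_{\rho_j}(q)>1/(576\theta)$ for some $0\le j<J$. If $\phi$ is the density of $\mathcal N(0,\sigma^2I)$, Markov's inequality gives $\int_B\phi\le576J\theta\bar\omega/\sigma$.

The point $q^\star$ is not Gaussian, so we change measure. Let
$$B'=\{q\in B:\|q\|^2-\|N(q)\|^2\le2\sigma^2\}.$$
On $B'$ we have $\phi(N(q))\le e\,\phi(q)$. As $|\det\nabla N|\le1$, the area formula gives

$$\Pr[y\in N(B')]\le\int_{B'}\phi(N(q))\,dq\le576\,e\,J\theta\bar\omega/\sigma.$$

Moreover,

$$\frac{\|q^\star\|^2-\|y\|^2}{2\sigma^2}\le\frac{\theta}{\sigma^2}\sup_{p\in\mathcal Z}\langle y,p-p_0\rangle+\frac{\pi\theta^2\bar\omega^2}{\sigma^2}.$$

The last term is below $\frac12$. The first is nonnegative with mean $\theta\bar\omega/\sigma$, so it exceeds $\frac12$ with probability at most $2\theta\bar\omega/\sigma$. If it does not, then $q^\star\in B$ implies $y\in N(B')$.

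So with probability at least $1-(2+576eJ)\theta\bar\omega/\sigma\ge1-\beta$, every optimal pair has $q^\star\notin B$. Assume this from now on.

*Step 3: approximate proximal points form a narrow set.* The duality gap of $p=(u,v)$ in $\mathcal L_q$ is

$$\Gamma_q(p)=\sup_{\tilde p\in\mathcal Z}\big[\mathcal L_q(u,\tilde v)-\mathcal L_q(\tilde u,v)\big]=\sup_{\tilde p\in\mathcal Z}\big[\Theta(p)-\Theta(\tilde p)+\langle Q\tilde p-q,\,p-\tilde p\rangle\big].$$

For $j<J$, let $S_j$ consist of all $p$ such that $\Gamma_q(p)\le\theta r_j^2/2$ for some $q$ with $\|q-q^\star\|\le\theta r_j$.

For such $p$ and $q$, and any $z$, take $\tilde p=R(q^\star+z)$. Then $q^\star+z-Q\tilde p\in\partial\Theta(\tilde p)$. Strong convexity of $\Theta$ gives

$$\tfrac\theta2r_j^2\ge\langle z+q^\star-q,\,p-\tilde p\rangle+\tfrac\theta2\|p-\tilde p\|^2\ge\langle z,p-\tilde p\rangle-\tfrac\theta2r_j^2.$$

The point $\tilde p$ depends only on $z$. Taking the supremum over $p\in S_j$ and averaging over $z\sim\mathcal N(0,\rho_j^2I)$,

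$$\omega(S_j)\le\rho_jX_{\rho_j}(q^\star)+\frac{\theta r_j^2}{\rho_j}\le\frac{r_j}{12}.\tag{15}$$

By (1), $\operatorname{diam}S_j\le r_j/4$. The set $S_j$ contains $p^\star$, and it contains $R(q)$ whenever $\|q-q^\star\|\le\theta r_j$.

*Step 4: the iteration.* Suppose we hold $p_j$ with $\|p_j-p^\star\|\le r_j$, as we do for $j=0$. Put $q=y+\theta(p_j-p_0)$. Then $\|q-q^\star\|\le\theta r_j$, so $\|R(q)-p^\star\|\le r_j/4$.

To approximate $R(q)$, define

$$\psi(u)=\max_v\big[\langle u+q'',v\rangle-f^*(v)-\tfrac\theta2\|v-v_0\|^2\big],\qquad f_q(u)=\psi(u)+\tfrac\theta2\|u-u_0\|^2-\langle q',u\rangle.$$

The function $\psi$ is $1/\theta$-smooth, and $\nabla\psi(u)$ is the maximizing $v$. Thus $\min_xf_q(Ax)+g(x)$ is an instance of (A) with $L=2/\theta$ and the same oracle. It is the primal problem of $\mathcal L_q$.

Find $x$ with error at most $\theta r_j^2/32$ in this problem, and set $p_{j+1}=(Ax,\nabla\psi(Ax))$. By (4) and the smoothness of $\psi$, the error is at least $\frac\theta2\|p_{j+1}-R(q)\|^2$. Hence $\|p_{j+1}-R(q)\|\le r_j/4$, and $\|p_{j+1}-p^\star\|\le r_{j+1}$.

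After $J$ steps we have $p_J=(Ax,v)$ within $\varepsilon$ of $p^\star$. We return $x$ and $w=v-\xi$. The iteration does not depend on the choice of optimal pair.

*Step 5: the cost.* We bound $m(h)$ for the subproblem at every level $h\ge\theta r_j^2/32$. Let $v_q$ be the second component of $R(q)$. If $x$ has error at most $h$, then $\Gamma_q(Ax,v_q)\le h$.

If $h\le\theta r_0^2/2$, take the largest $i\le j$ with $h\le\theta r_i^2/2$. Then $r_i^2\le32h/\theta$, and all these pairs $(Ax,v_q)$ lie in $S_i$. By (15), $W(h)^2\le r_i^2/144\le h/\theta$.

If $h>\theta r_0^2/2$, then $W(h)^2\le\bar\omega^2\le h/\theta$.

In both cases $m(h)\le2/\theta^2$. Start from the point of Lemma 1(c) and apply Theorem 2 repeatedly with $m=2/\theta^2$ and $D=r_0$. This solves the subproblem in
$$O\big(\theta^{-2}\log^3(2+r_0/(\theta\varepsilon))\big)$$
calls. There are $J$ subproblems, and $1/\theta=O(1+J\bar\omega/(\beta\sigma))$, which gives the stated bound. $\square$
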